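# Approximate and Exact Strong KKT Points of Tilted Multiobjective Problems, and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

We study programs on $\mathbb R^\ell$ with $m\ge2$ objectives and locally Lipschitz data. We ask whether an approximate strong Karush-Kuhn-Tucker (ASKKT for short) point is a limit of exact strong KKT (SKKT for short) points once the objectives are tilted by generic linear functions. For almost every common tilt, the ASKKT points are precisely the approximate KKT points. Yet for $\ell\ge3$ there is an unconstrained $C^1$ problem which, for almost every common tilt, has an ASKKT point that is not a limit of SKKT points. For independent tilts the answer is governed by the least Hausdorff dimension $\kappa(d)$ of a Kakeya set in $\mathbb R^d$, where $d=\max\{2,\ell-m+3\}$. If $\kappa(d)>d-1$, then for almost every tilt each ASKKT point with the cone-continuity property is a limit of SKKT points. This hypothesis holds for $\ell\le m+1$ by published bounds, and it follows in general from the Kakeya conjecture. Conversely, for $\ell\ge m+1$, the validity of the conclusion for all unconstrained $C^1$ problems forces $\kappa(d)\ge d-1$.

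Keywords: Multiobjective programming, sequential optimality conditions, strong KKT condition, generic tilts, Kakeya and Nikodym sets.

2020 Mathematics Subject Classification: 90C29, 90C46, 49J52, 28A78.

## 1. Introduction

In multiobjective programming, the Karush-Kuhn-Tucker (KKT for short) condition allows some objectives to have a zero multiplier. The strong KKT (SKKT for short) condition gives each objective a positive one. An efficient solution may fail the SKKT condition even when there are no constraints, and this is one reason for studying sequential conditions.

Andreani et al. [1] studied the *approximate KKT* (AKKT for short) condition for scalar problems. The *cone-continuity property* (CCP for short) of [2] turns it into the KKT condition. Giorgi et al. [9] for smooth data, and Tuyen et al. [21] for Lipschitz data, proved that local weak efficient solutions are AKKT points. Feng and Li [7] introduced the *approximate strong KKT* (ASKKT for short) condition, in which every objective multiplier is at least one. Golestani [10] extended it to Lipschitz data by means of the limiting subdifferential, and obtained it at local efficient solutions. The definitions give
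$$\operatorname{cl}\mathrm{SKKT}\subset\mathrm{ASKKT}\subset\mathrm{AKKT},\tag{1}$$
and both inclusions can be strict. We ask whether they are strict for a typical problem. In particular, is a point that approximately satisfies the SKKT condition close to points that satisfy it exactly?

The closest result known to us is due to Gebken et al. [8]. For unconstrained $C^2$ problems, they showed that the SKKT points are dense in the KKT points if the weighted Hessian is invertible at every KKT pair. The question also recalls the density theorem of Arrow, Barankin and Blackwell [3] for convex sets. The KKT set of a generic smooth map was described by de Melo [5]. Generic linear perturbations were used by Spingarn and Rockafellar [20] for smooth scalar problems, by Drusvyatskiy et al. [6] for semialgebraic ones, and by Hamada et al. [11] for smooth strongly convex multiobjective ones. These works rely on convexity, the implicit function theorem or theorems of Sard type, which are unavailable for general Lipschitz data.

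In this paper, we show that the second inclusion in (1) is an equality for all common tilts outside countably many Lipschitz hypersurfaces, with no constraint qualification (Theorem 3.4). The first inclusion behaves differently. For $\ell\ge3$ it can be strict for almost every common tilt (Theorem 5.2). If the objectives are tilted independently and $\kappa(d)>d-1$, where $d=\max\{2,\ell-m+3\}$, then for almost every tilt each KKT point is a limit of SKKT points (Theorem 4.6). Under the CCP, the three sets in (1) then coincide. Finally, for $\ell\ge m+1$ this conclusion cannot hold for all problems unless $\kappa(d)\ge d-1$ (Theorem 5.4).

Published Kakeya bounds give the hypothesis for $\ell\le m+1$. A recent manuscript of OpenAI on local smoothing, presented in [22], yields the Kakeya conjecture in every dimension, and hence the hypothesis for all $\ell$ and $m$. We have not verified that manuscript, so we keep the hypothesis explicit.

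Section 2 collects the notation and the results that we quote. Section 3 treats the second inclusion in (1), and Section 4 the first. Section 5 contains the converse results.

## 2. Notations and preliminaries

Vectors and matrices carry the Euclidean norm, and $B_\delta(x)$ is an open ball. We write $|A|$ for Lebesgue measure and $P$ for the projection of a product onto its first factor. We put
$$\mathbf e=(1,\dots,1)^T\in\mathbb R^m,\qquad \Delta=\{\lambda\in\mathbb R^m_+:\mathbf e^T\lambda=1\},\qquad \Delta_{++}=\Delta\cap\mathbb R^m_{++}.$$
The *tangent cone* $T(w;Y)$ consists of the limits of $(y^k-w)/t_k$ with $y^k\in Y$ and $t_k\downarrow0$. A *Lipschitz hypersurface* is the graph of a Lipschitz function over a hyperplane. The Hausdorff dimension is $\dim_H$, and
$$\mathcal H^\alpha_\infty(A)=\inf\Big\{\sum_i(\operatorname{diam}E_i)^\alpha:A\subset\bigcup_iE_i\Big\}.$$
If $\mathcal H^\alpha_\infty(A)=0$, then $\dim_HA\le\alpha$.

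The limiting subdifferential is denoted by $\partial$. We use the following standard facts [17].

**Proposition 2.1.** *If $\varphi:\mathbb R^\ell\to\mathbb R$ is locally Lipschitz, then $\partial\varphi$ has nonempty values, is locally bounded and has a closed graph. Moreover, $\partial(\varphi-\langle v,\cdot\rangle)=\partial\varphi-v$.*

A *Kakeya set* in $\mathbb R^d$, $d\ge2$, is a compact set containing a unit segment in every direction. Let $\kappa(d)$ be the infimum of the Hausdorff dimensions of such sets. Projection onto a hyperplane shows that $\kappa$ is nondecreasing. The Kakeya conjecture states that $\kappa(d)=d$.

**Proposition 2.2.** *We have $\kappa(2)=2$* [4]*, $\kappa(3)\ge5/2$* [23] *and $\kappa(4)>3$* [12].

**Proposition 2.3** (Keleti and Máthé [15, Theorem 1.1]).

(1) *A subset of $\mathbb R^d$ containing segments in a set of directions of positive measure has Hausdorff dimension at least $\kappa(d)$.*

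(2) *Some closed subset of $\mathbb R^d$ of Hausdorff dimension $\kappa(d)$ contains a full line in every direction.*

**Proposition 2.4** (Frostman, see [16, Theorem 8.8]). *A compact set $Z\subset\mathbb R^d$ with $\mathcal H^\beta_\infty(Z)\ge c>0$ carries a probability measure $\sigma$ with $\sigma(B_\rho(y))\le c'\rho^\beta$ for all $y$ and $\rho$. Here $c'$ depends only on $d,\beta,c$.*

**Proposition 2.5** (Nikodym [18]). *There is a set $E\subset[0,1]^2$ of measure one such that each $a\in E$ lies on a line meeting $E$ only at $a$.*

Let $m\ge2$, and let $f_1,\dots,f_m$, $g_1,\dots,g_n$, $h_1,\dots,h_p$ be locally Lipschitz on $\mathbb R^\ell$. A *tilt* is a matrix $V\in\mathbb R^{\ell\times m}$ with columns $v_i$. It defines the problem
$$(\mathrm{MOP}_V)\qquad\begin{array}{ll}\min&\big(f_1(x)-\langle v_1,x\rangle,\dots,f_m(x)-\langle v_m,x\rangle\big),\\ \text{s.t.}&g(x)\leqq0,\quad h(x)=0.\end{array}$$
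A *common tilt* is one of the form $[w]:=w\mathbf e^T$ with $w\in\mathbb R^\ell$. The feasible set is $S$, and $J(x)$ is the set of active inequality indices at $x\in S$.

Let $\mathcal F(x)$ be the set of matrices $\Xi\in\mathbb R^{\ell\times m}$ whose $i$-th column belongs to $\partial f_i(x)$ for each $i$. For $J'\subset\{1,\dots,n\}$ define the cone
$$\mathcal K(x,J')=\sum_{i\in J'}\mathbb R_+\partial g_i(x)+\sum_{i=1}^p\mathbb R\,[\partial(-h_i)(x)\cup\partial h_i(x)].$$

**Definition 2.6.** A point $x\in S$ is a *KKT point* of $(\mathrm{MOP}_V)$ if
$$0\in(\Xi-V)\lambda+\mathcal K(x,J(x))$$
for some $\Xi\in\mathcal F(x)$ and $\lambda\in\Delta$. It is an *SKKT point* if one can take $\lambda\in\Delta_{++}$. The sets of these points are $\mathrm{KKT}(V)$ and $\mathrm{SKKT}(V)$.

We also use the symmetric, $\sigma$-compact sets of $\ell\times m$ matrices
$$N=\{M:M\lambda=0\text{ for some }\lambda\in\Delta\},\qquad N_{++}=\{M:M\lambda=0\text{ for some }\lambda\in\Delta_{++}\}.$$
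The set $N$ is closed and semialgebraic. Each $\lambda$ contributes a subspace of dimension $\ell(m-1)$, so
$$\dim N\le(\ell+1)(m-1)=\ell m-(\ell-m+1).\tag{2}$$

## 3. Approximate condition

**Definition 3.1** ([10, 21]). A point $\bar x\in S$ is an *AKKT point* of $(\mathrm{MOP}_V)$ if there are $x^k\to\bar x$, $\Xi^k\in\mathcal F(x^k)$, $\zeta^k\in\mathcal K(x^k,J(\bar x))$ and $\lambda^k\in\Delta$ such that
$$(\Xi^k-V)\lambda^k+\zeta^k\longrightarrow0.$$
It is an *ASKKT point* if this holds with $\lambda^k\in\Delta$ replaced by $\lambda^k_i\ge1$ for all $i$. The sets of these points are $\mathrm{AKKT}(V)$ and $\mathrm{ASKKT}(V)$.

**Remark 3.2.** Dividing by $\mathbf e^T\lambda^k$ gives the second inclusion in (1). If SKKT points $x^k$ converge to $\bar x$, then $\bar x\in S$ and eventually $J(x^k)\subset J(\bar x)$. Rescaling their multipliers gives the first inclusion.

The next lemma is classical (compare [19, Chapter IX]).

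**Lemma 3.3.** *For $Y\subset\mathbb R^\ell$, the points $w\in Y$ with $T(w;Y)\ne\mathbb R^\ell$ lie on countably many Lipschitz hypersurfaces.*

**Proof.** For such a point there are an open circular cone $\Lambda$ and $\rho>0$ with $Y\cap(w+\Lambda)\cap B_\rho(w)=\emptyset$. We may take $(\Lambda,\rho)$ from a countable family. Split the points belonging to one pair into countably many sets of diameter less than $\rho$. Any two points $w,w'$ of one set satisfy $w-w'\notin\Lambda\cup(-\Lambda)$. Hence that set lies on a Lipschitz graph over the hyperplane orthogonal to the axis of $\Lambda$. □

**Theorem 3.4.** *For every tilt $V$ there is a set $E\subset\mathbb R^\ell$, covered by countably many Lipschitz hypersurfaces, such that*
$$\mathrm{ASKKT}(V+[w])=\mathrm{AKKT}(V+[w])\qquad\text{for all }w\notin E.$$

**Proof.** Absorbing $V$ into $f$, we may assume $V=0$. Let $\mathcal B$ be a countable base of open sets in $\mathbb R^\ell\times\mathbb R^{\ell\times m}$. For $B\in\mathcal B$ and $J'\subset\{1,\dots,n\}$ put
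$$Y(B,J')=\operatorname{cl}\{\Xi\theta+\zeta:(x,\Xi)\in B,\ \Xi\in\mathcal F(x),\ \theta\in\Delta,\ \zeta\in\mathcal K(x,J')\}.$$
Let $E$ be the union of the exceptional sets that Lemma 3.3 assigns to these countably many sets.

Let $w\notin E$ and $\bar x\in\mathrm{AKKT}([w])$. By Proposition 2.1, the matrices in Definition 3.1 have a cluster point $\bar\Xi$. Since $[w]\lambda=w$ for $\lambda\in\Delta$, we have $w\in Y(B,J(\bar x))$ whenever $(\bar x,\bar\Xi)\in B$.

Choose $B_k\in\mathcal B$ shrinking to $(\bar x,\bar\Xi)$, and put $u=(\bar\Xi-[w])\mathbf e$. As $w\notin E$, the vector $-u$ is tangent to each $Y(B_k,J(\bar x))$ at $w$. So there are $t_k>0$, $(x^k,\Xi^k)\in B_k$ with $\Xi^k\in\mathcal F(x^k)$, $\theta^k\in\Delta$ and $\zeta^k\in\mathcal K(x^k,J(\bar x))$ such that
$$\Big\|\frac{\Xi^k\theta^k+\zeta^k-w}{t_k}+u\Big\|<\frac1k.$$
Set $\lambda^k=\mathbf e+\theta^k/t_k$. All its entries are at least one, and
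$$(\Xi^k-[w])\lambda^k+\frac{\zeta^k}{t_k}=(\Xi^k-[w])\mathbf e+\frac{\Xi^k\theta^k+\zeta^k-w}{t_k}\longrightarrow u-u=0.$$
Thus $\bar x\in\mathrm{ASKKT}([w])$. □

A weak efficient solution need not be an ASKKT point [10, Remark 3.7]. This failure is exceptional.

**Corollary 3.5.** *For all $w$ outside countably many Lipschitz hypersurfaces, every local weak efficient solution of $(\mathrm{MOP}_{[w]})$ is an ASKKT point.*

**Proof.** Such a solution is an AKKT point by [21, Theorem 3.1]. Apply Theorem 3.4. □

**Example 3.6.** The exceptional set can contain a sphere. Let $f_1(x)=\|x\|$ and $f_2(x)=2\|x\|$, without constraints, and let $\|w\|=1$. Then $\bar x=w$ is a KKT point of $(\mathrm{MOP}_{[w]})$. For $x\ne0$, $u=x/\|x\|$ and $\lambda_1,\lambda_2\ge1$ we have
$$\langle\lambda_1(u-w)+\lambda_2(2u-w),u\rangle\ge1.$$
So $\bar x$ is not an ASKKT point.

## 4. Exact condition

**Example 4.1.** Let $f_1(x)=x_2$ and $f_2(x)=e^{x_1}x_2^2$ on $\mathbb R^2$, without constraints or tilt. The sequences $x^k=(0,-1/k)$ and $\lambda^k=(1,k/2)$, $k\ge2$, show that the origin is an ASKKT point. The SKKT equations force $x_2=0$ and then $\lambda_1=0$. Hence there is no SKKT point at all.

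To see whether a generic tilt removes this gap, we need four lemmas. The first makes the Kakeya bound uniform. Its proof adapts the category argument of [15, Lemma 2.2]. Let $Q=[0,1]^q$, and for $G\subset\mathbb R^q\times\mathbb R^q$ put
$$L(G)=\{(b+\tau a,\tau):(a,b)\in G,\ 1\le\tau\le2\}.$$

**Lemma 4.2.** *Let $q\ge1$, $R>0$ and $0<\alpha<\kappa(q+1)$. There is $\varepsilon>0$ such that every compact $G\subset Q\times\operatorname{cl}B_R(0)$ with $|PG|\ge1-\varepsilon$ satisfies $\mathcal H^\alpha_\infty(L(G))\ge\varepsilon$.*

**Proof.** Otherwise there are compact sets $G_k\subset Q\times\operatorname{cl}B_R(0)$ with $|PG_k|\to1$ and $\mathcal H^\alpha_\infty(L(G_k))\to0$. We claim that for every bounded open $O\subset\mathbb R^{2q}$ and $\eta>0$ there is an open $O'$ with
$$\operatorname{cl}O'\subset O,\qquad|PO'|>|PO|-\eta,\qquad\mathcal H^\alpha_\infty(L(\operatorname{cl}O'))<\eta.\tag{3}$$

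Consider the dyadic cubes $a_i+\rho_iQ$ for which some $b_i$ satisfies
$$(a_i,b_i)+\rho_i\big(Q\times\operatorname{cl}B_R(0)\big)\subset O.$$
The maximal ones have disjoint interiors and cover $PO$. Keep finitely many of them, of total measure greater than $|PO|-\eta/2$, and set
$$G=\bigcup_i\big((a_i,b_i)+\rho_iG_k\big)\subset O.$$
Then $|PG|=|PG_k|\sum_i\rho_i^q$. Also, $L(G)$ is the union of the images of $L(G_k)$ under the affine maps $(z,\tau)\mapsto(\rho_iz+b_i+\tau a_i,\tau)$, which do not depend on $k$. For large $k$ we therefore have $|PG|>|PO|-\eta$ and $\mathcal H^\alpha_\infty(L(G))<\eta$. The last inequality is witnessed by an open cover. So a small neighbourhood $O'$ of the compact set $G$ satisfies (3).

Start from $O_0=(0,1)^{2q}$, and obtain $O_j$ from $O_{j-1}$ by (3) with $\eta=4^{-j}$. Let $G_\infty=\bigcap_j\operatorname{cl}O_j$. By compactness $PG_\infty=\bigcap_jP(\operatorname{cl}O_j)$, so $|PG_\infty|\ge2/3$. The set $L(G_\infty)$ contains a segment of direction $(a,1)$ for every $a\in PG_\infty$, while $\mathcal H^\alpha_\infty(L(G_\infty))=0$. This contradicts Proposition 2.3(1). □

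The next proof combines a projective transformation, as in Keleti [14], with Kaufman's energy method for Marstrand's projection theorem (see [16, Chapter 9]). Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin in $\mathbb R^{q\times r}$.

**Lemma 4.3.** *Let $q,r\ge1$, $\kappa(q+1)>q-r+1$ and $R>0$. There are $\varepsilon,c>0$ with the following property. If $G\subset Q\times\mathbb B_R$ and $\mathcal D\subset\mathbb B_R$ are compact and $|PG|\ge1-\varepsilon$, then the compact set*
$$X(G,\mathcal D)=\{(a+(U-D)s,\ D):(a,U)\in G,\ D\in\mathcal D,\ s\in[\tfrac12,2]^r\}$$
*has measure at least $c|\mathcal D|^2$.*

**Proof.** Choose $\alpha>0$ with $q-r+1<\alpha<\kappa(q+1)$, and put $\beta=\alpha+r-1>q$. Take $\varepsilon$ from Lemma 4.2 for the radius $2R\sqrt r$. The positive constants $c_i$ below depend only on $q,r,R,\alpha$. Let
$$Z=\{(a+Us,s):(a,U)\in G,\ s\in[\tfrac12,2]^r\},\qquad\Phi(z,s)=\frac1{s_1}(z,1,s_2,\dots,s_r).$$
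For $\tau\in[1,2]$ and $\theta\in[1,2]^{r-1}$, the vector $s=(1,\theta)/\tau$ lies in $[\frac12,2]^r$, and
$$\Phi(a+Us,s)=\big(U(1,\theta)+\tau a,\ \tau,\ \theta\big).$$
Thus every $\theta$-section of $\Phi(Z)$ with $\theta\in[1,2]^{r-1}$ contains a set to which Lemma 4.2 applies. For $r=1$ the variable $\theta$ is absent.

Cover $\Phi(Z)$ by compact sets $E_i$. For each such $\theta$, the sets meeting the $\theta$-section satisfy $\sum(\operatorname{diam}E_i)^\alpha\ge\varepsilon$. A given $E_i$ meets the sections for a set of $\theta$ of measure at most $(\operatorname{diam}E_i)^{r-1}$. Integration in $\theta$ gives $\sum_i(\operatorname{diam}E_i)^\beta\ge\varepsilon$.

The map $\Phi$ is Lipschitz on a fixed set containing $Z$, so $\mathcal H^\beta_\infty(Z)\ge c_1$. Since $\beta>q$, Proposition 2.4 gives a probability measure $\sigma$ on $Z$ with
$$\iint\|y-y'\|^{-q}\,d\sigma(y)\,d\sigma(y')\le c_2.\tag{4}$$

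For $y=(z,s)$ put $\pi_Dy=z-Ds$. We claim that for $y\ne0$ and $\delta>0$,
$$|\{D\in\mathbb B_R:\|\pi_Dy\|\le\delta\}|\le c_3\,\delta^q\|y\|^{-q}.\tag{5}$$
This is clear if $\delta\ge\|y\|/2$ or if the set is empty. Otherwise $\|y\|\le\delta+(R+1)\|s\|$, so $\|s\|\ge\|y\|/(2R+2)$. The vector $Ds/\|s\|\in\mathbb R^q$ is confined to a ball of radius $\delta/\|s\|$, and (5) follows.

On $\mathbb R^q\times\mathcal D$ define
$$\varphi_\delta(a,D)=\frac{\sigma\{y:\|\pi_Dy-a\|\le\delta\}}{|B_\delta(0)|},$$
where the ball lies in $\mathbb R^q$. Its integral is $|\mathcal D|$. By (4) and (5),
$$\iint\varphi_\delta^2\,da\,dD\le\frac1{|B_\delta(0)|}\iint|\{D\in\mathbb B_R:\|\pi_D(y-y')\|\le2\delta\}|\,d\sigma(y)\,d\sigma(y')\le c_4.$$
The function $\varphi_\delta$ vanishes outside the closed $\delta$-neighbourhood of $X(G,\mathcal D)$. By the Cauchy-Schwarz inequality, that neighbourhood has measure at least $|\mathcal D|^2/c_4$. Let $\delta\downarrow0$. □

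**Lemma 4.4.** *Let $q,r\ge1$, $\kappa(q+1)>q-r+1$ and $\rho>0$. Let $G,W\subset\mathbb R^q\times\mathbb R^{q\times r}$ be compact, with $PW\subset PG$. Suppose that*
$$a+Us\ne a'+Ds\qquad\text{for all }(a,U)\in G,\ (a',D)\in W,\ s\in(0,\rho]^r.\tag{6}$$
*Then $|W|=0$.*

**Proof.** Suppose $|W|>0$, and let $R$ bound the matrices occurring in $G$ and $W$. Write $W_a=\{D:(a,D)\in W\}$. Apply Lebesgue's differentiation theorem to $a\mapsto\|1_{W_a}-\psi\|_{L^1}$, for all $\psi$ in a countable dense subset of $L^1(\mathbb B_R)$. It shows that for almost every $a_0$,
$$\delta^{-q}\int_{B_\delta(a_0)}|W_{a_0}\setminus W_a|\,da\longrightarrow0\qquad(\delta\downarrow0).\tag{7}$$
Since $PW\subset PG$, we can choose such an $a_0$ which is a density point of $PG$ and has $|W_{a_0}|>0$. Translate so that $a_0=0$.

Let $G_\delta=\{(a,U):a\in Q,\ (\delta a,U)\in G\}$. Then $|PG_\delta|\to1$. For small $\delta$, Lemma 4.3 gives $|X(G_\delta,W_0)|\ge c|W_0|^2$.

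Let $2\delta\le\rho$ and $(a',D)\in X(G_\delta,W_0)$, say $a'=a+(U-D)s$. Then $\|a'\|\le R':=\sqrt q+4R\sqrt r$, and
$$\delta a'+D(\delta s)=\delta a+U(\delta s).$$
By (6), $D\notin W_{\delta a'}$. Therefore
$$c|W_0|^2\le\int_{\|a'\|\le R'}|W_0\setminus W_{\delta a'}|\,da'.$$
The right side tends to zero by (7), a contradiction. □

From now on $d=\max\{2,\ell-m+3\}$.

**Lemma 4.5.** *Assume $\kappa(d)>d-1$. For every $\sigma$-compact $\Gamma\subset\mathbb R^{\ell\times m}$, the set $(\Gamma+N)\setminus(\Gamma+N_{++})$ has measure zero.*

**Proof.** Let $V$ belong to this set. Choose $\Xi\in\Gamma$ and $\lambda\in\Delta$ with $(\Xi-V)\lambda=0$, and with the support of $\lambda$ minimal. The support has $j\le m-1$ elements. By minimality, the corresponding columns of $\Xi-V$ are affinely independent. They remain so when only $j-1$ suitable rows are kept.

There are finitely many choices of support and rows. So it suffices to treat the support $\{1,\dots,j\}$ and the last $j-1$ rows. Put $q=\ell-j+1\ge0$ and $r=m-j\ge1$. For a matrix $M$, let $M'$ be its first $q$ rows and $M''$ its last $j-1$ rows.

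Let $\Sigma$ be the set of $V$ for which there are $\Xi\in\Gamma$ and $\lambda\in\Delta$, with support $\{1,\dots,j\}$, such that $(\Xi-V)\lambda=0$ and the first $j$ columns of $(\Xi-V)''$ are affinely independent. This set is $\sigma$-compact. We must show that the Borel set $\Sigma\setminus(\Gamma+N_{++})$ is null.

If $q=0$, affine independence lets us give the last $r$ entries of $\lambda$ small positive values and solve for the others. Hence $\Sigma\subset\Gamma+N_{++}$.

Let $q\ge1$. Then $q+1\ge d$, so
$$\kappa(q+1)\ge\kappa(d)>d-1\ge\ell-m+2=q-r+1.\tag{8}$$
Consider the injective linear map
$$M(a,D)=\begin{pmatrix}a\mathbf e^T+(0\ \ D)\\0\end{pmatrix},\qquad(a,D)\in\mathbb R^q\times\mathbb R^{q\times r}.$$
By Fubini's theorem, it is enough to prove for every $V_0$ that
$$A=\{(a,D):V_0+M(a,D)\in\Sigma\setminus(\Gamma+N_{++})\}$$
is null. Translating $\Gamma$, we assume $V_0=0$. If $\mathbf e^T\lambda=1$ and the last $r$ entries of $\lambda$ form the vector $s$, then
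$$(\Xi-M(a,D))\lambda=0\iff\Xi''\lambda=0\ \text{ and }\ \Xi'\lambda=a+Ds.\tag{9}$$

Let $\Gamma_*$ consist of those $\Xi\in\Gamma$ for which the first $j$ columns of $\Xi''$ are the vertices of a simplex in $\mathbb R^{j-1}$ with $0$ in its interior. For $j=1$ this is no restriction. The set $\Gamma_*$ is relatively open in $\Gamma$, hence $\sigma$-compact.

For $\Xi\in\Gamma_*$ and $s\in\mathbb R^r$, exactly one vector $\lambda=\lambda(\Xi,s)$ has last entries $s$ and satisfies $\mathbf e^T\lambda=1$ and $\Xi''\lambda=0$. It is affine in $s$ and continuous in $(\Xi,s)$. Its first $j$ entries are positive at $s=0$. Write
$$\Xi'\lambda(\Xi,s)=a(\Xi)+U(\Xi)s.$$
By (9) with $s=0$, we have $PA\subset a(\Gamma_*)$.

If $|A|>0$, there are compact sets $\Gamma_0\subset\Gamma_*$ and $W\subset A$ with $|W|>0$ and $PW\subset a(\Gamma_0)$. Choose $\rho>0$ such that $\lambda(\Xi,s)\in\Delta_{++}$ for all $\Xi\in\Gamma_0$ and $s\in(0,\rho]^r$. Put
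$$G=\{(a(\Xi),U(\Xi)):\Xi\in\Gamma_0\}.$$
By (9), a failure of (6) would give $(a',D)\in W$ with $M(a',D)\in\Gamma+N_{++}$, which is impossible. So (6) holds. Lemma 4.4 applies by (8) and gives $|W|=0$, a contradiction. □

**Theorem 4.6.** *Assume $\kappa(d)>d-1$, where $d=\max\{2,\ell-m+3\}$. This holds in particular if $\ell\le m+1$. Then, for almost every $V\in\mathbb R^{\ell\times m}$,*
$$\mathrm{KKT}(V)\subset\operatorname{cl}\mathrm{SKKT}(V).$$

**Proof.** For a closed ball $B\subset\mathbb R^\ell$ with rational centre and radius, put
$$\Gamma_B=\{\Xi+[\zeta]:x\in B\cap S,\ \Xi\in\mathcal F(x),\ \zeta\in\mathcal K(x,J(x))\}.$$
This set is $\sigma$-compact. Indeed, fix $J'$, require $g_i(x)=0$ for $i\in J'$, and take $\zeta\in\mathcal K(x,J')$ with multipliers bounded by a given integer. By Proposition 2.1 this gives a compact set, and these countably many sets exhaust $\Gamma_B$.

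By Definition 2.6,
$$B\cap\mathrm{KKT}(V)\ne\emptyset\iff V\in\Gamma_B+N,\qquad B\cap\mathrm{SKKT}(V)\ne\emptyset\iff V\in\Gamma_B+N_{++}.$$
By Lemma 4.5, outside one null set of tilts, every such ball that contains a KKT point also contains an SKKT point. This proves the inclusion. If $\ell\le m+1$, then $d\le4$, and Proposition 2.2 gives the hypothesis. □

To pass to approximate points we use the CCP of [2, 10], with the active set fixed at the reference point as in [2].

**Definition 4.7.** The *CCP* holds at $\bar x\in S$ if $x^k\to\bar x$, $\zeta^k\in\mathcal K(x^k,J(\bar x))$ and $\zeta^k\to\zeta$ imply $\zeta\in\mathcal K(\bar x,J(\bar x))$.

This property does not depend on the tilt, and it is automatic when there are no constraints.

**Corollary 4.8.** *Assume $\kappa(d)>d-1$. For almost every $V$, every AKKT point of $(\mathrm{MOP}_V)$ at which the CCP holds is a limit of SKKT points. If the CCP holds throughout $S$, then for almost every $V$*
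$$\operatorname{cl}\mathrm{SKKT}(V)=\mathrm{ASKKT}(V)=\mathrm{AKKT}(V)=\mathrm{KKT}(V),$$
*and this set contains all local weak efficient solutions.*

**Proof.** Along a subsequence of an AKKT sequence, $\Xi^k\to\Xi\in\mathcal F(\bar x)$ and $\lambda^k\to\lambda\in\Delta$. Then $\zeta^k\to-(\Xi-V)\lambda$, so the CCP makes $\bar x$ a KKT point. Now use Theorem 4.6, the inclusions (1) and [21, Theorem 3.1]. □

**Remark 4.9.** The CCP cannot simply be omitted. Let $m\le\ell$ and $f=0$, with the single constraint $\|x\|^2=0$. The origin is an ASKKT point for every $V$: take $x^k=V\mathbf e/(2k)$, $\lambda^k=\mathbf e$ and constraint multiplier $k$. However, KKT points exist only for $V\in N$, which is a null set by (2).

## 5. Converse results

In this section there are no constraints and $f$ is $C^1$. Thus $\mathrm{AKKT}(V)=\mathrm{KKT}(V)$, and $\mathcal F(x)$ consists of one matrix, denoted by $\nabla f(x)$. We first realize any compact set of matrices as a set of gradients, in such a way that the other gradients are negligible. The construction uses one-directional perturbations of the kind familiar from convex integration.

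**Lemma 5.1.** *Let $\ell\ge m+1$, let $\Gamma\subset\mathbb R^{\ell\times m}$ be nonempty and compact, and let $B\subset\mathbb R^\ell$ be an open ball. There are a $C^1$ map $f:\mathbb R^\ell\to\mathbb R^m$ with compact support in $B$ and a compact set $C\subset B$ such that:*

(i) *$\nabla f(C)=\Gamma$;*

(ii) *for almost every $V$, and also for $V=[w]$ with almost every $w$, the set $C$ has a neighbourhood in which all points of $\mathrm{KKT}(V)$ belong to $C$.*

**Proof.** Let $v\in\mathbb R^\ell$, and consider any ball with centre $x_0$. Take a smooth cutoff $0\le\chi\le1$, supported in the ball and equal to $1$ near $x_0$. Take a bounded smooth function $\psi$ with $0\le\psi'\le1$ and $\psi(t)=t$ near $0$. The function
$$x\mapsto\delta\,\chi(x)\,\psi(\langle v,x-x_0\rangle/\delta)$$
has gradient $\chi\psi'v+\delta\psi\nabla\chi$. This equals $v$ near $x_0$. For small $\delta$, it stays within any prescribed distance of the segment $[0,v]$.

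For matrices $\Xi,\Theta$, let $\Pi(\Xi,\Theta)$ be the polygonal path that replaces the columns of $\Xi$ by those of $\Theta$, one at a time. Its points lie within $\|\Theta-\Xi\|$ of $\Xi$. Suppose that a smooth map has gradient $\Xi$ on a ball. Add functions of the above form to its components, successively in nested balls. The new map has gradient $\Theta$ on a smaller ball and is unchanged outside the original one. Within the original ball, its gradient stays as close as we wish to $\Pi(\Xi,\Theta)$.

If $\Pi$ is a finite union of segments and points, then $\Pi+N$ is closed, and it is null by (2). The compact semialgebraic set $\Pi\Delta=\{\Xi\lambda:\Xi\in\Pi,\lambda\in\Delta\}$ is also null, since its dimension is at most $m<\ell$.

Let $\Gamma_0=\{0\}$ and $f^0=0$, and let $C_0\subset B$ be a closed ball. For $k\ge1$ let $\Gamma_k\subset\Gamma$ be a finite $2^{-k}$-net of $\Gamma$. Suppose that $C_k$ is a union of disjoint closed balls indexed by $\Gamma_k$, and that $f^k$ is smooth with $\nabla f^k=\Xi$ on the ball indexed by $\Xi$.

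Assign to each $\Theta\in\Gamma_{k+1}$ a nearest $\Xi\in\Gamma_k$. Let $\Omega_k$ be the closed $\eta_k$-neighbourhood of the union of $\Gamma_k$ and the resulting paths $\Pi(\Xi,\Theta)$. Choose $0<\eta_k\le2^{-k}$ so small that
$$|(\Omega_k+N)\cap B_{k+1}(0)|\le2^{-k},\qquad|\Omega_k\Delta|\le2^{-k}.\tag{10}$$
Carry out the modification for each $\Theta$ inside the ball of its assigned $\Xi$, using disjoint small balls. We obtain $f^{k+1}$ and $C_{k+1}\subset\operatorname{int}C_k$ satisfying the induction hypothesis. Moreover, $f^{k+1}=f^k$ outside $C_k$, $\nabla f^{k+1}(C_k)\subset\Omega_k$, and
$$\|\nabla f^{k+1}-\nabla f^k\|\le2^{1-k}\qquad(k\ge1).$$
All the maps are supported in $C_0$, so they converge in $C^1$ to a map $f$. Put $C=\bigcap_kC_k$.

For $x\in C$ and $k\ge1$ we have $\nabla f^k(x)\in\Gamma$, so $\nabla f(C)\subset\Gamma$. Given $\Xi\in\Gamma$, choose $x^k\in C_k$ with $\nabla f^k(x^k)\to\Xi$. Any cluster point $x$ lies in $C$ and has $\nabla f(x)=\Xi$. This proves (i).

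On $C_k\setminus C_{k+1}$ we have $\nabla f=\nabla f^{k+1}\in\Omega_k$. A KKT point there forces $V\in\Omega_k+N$, and for $V=[w]$ it forces $w\in\Omega_k\Delta$. By (10) and the Borel-Cantelli lemma, for almost every $V$, and for almost every $w$, this occurs for only finitely many $k$. Then $C_k$ is the required neighbourhood for all large $k$. □

The following theorem shows that independent tilts cannot be replaced by common ones in Theorem 4.6.

**Theorem 5.2.** *Let $\ell\ge3$ and $m\ge2$. There is an unconstrained $C^1$ problem such that*
$$\mathrm{ASKKT}([w])\ne\operatorname{cl}\mathrm{SKKT}([w])\qquad\text{for almost every }w\in\mathbb R^\ell.$$

**Proof.** First let $m=2$. Let $E_0$ be a compact subset of positive measure of the set in Proposition 2.5. Consider the pairs $(a,u)\in E_0\times\mathbb R^2$ with $\|u\|=1$ and $(a+(0,1]u)\cap E_0=\emptyset$. They form a Borel set, because each condition $(a+[1/k,1]u)\cap E_0=\emptyset$ is open. This set projects onto $E_0$.

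The Jankov-von Neumann theorem [13, Theorem 18.1] gives a Lebesgue measurable selection $u(a)$. By Lusin's theorem it is continuous on a compact $A_0\subset E_0$ of positive measure. Put $A=A_0\times[0,1]^{\ell-2}$. Let $\Gamma$ consist of the matrices with columns
$$(a,y),\quad(a+u(a),y),\qquad\text{where }(a,y)\in A,$$
and take $f$ and $C$ from Lemma 5.1.

For $w\in A$, some $x\in C$ has $\nabla f_1(x)=w$, so $x\in\mathrm{KKT}([w])$. An SKKT point in $C$ would give $w=(a+tu(a),y)$ with $a\in A_0$ and $0<t<1$. This is impossible, since $a+tu(a)\notin E_0$. By Lemma 5.1(ii), $x\notin\operatorname{cl}\mathrm{SKKT}([w])$ for almost every $w\in A$.

Repeat the construction for each $\Gamma+[z]$, $z\in\mathbb Q^\ell$, in pairwise disjoint unit balls, and add the resulting maps. The set $A+\mathbb Q^\ell$ has full measure. Hence, for almost every $w$, some KKT point is not a limit of SKKT points.

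For $m>2$, put $f_3=\dots=f_m=f_2$. This changes neither the KKT set nor the SKKT set under common tilts. Finally, by Theorem 3.4 the KKT points are ASKKT points for almost every $w$. □

**Remark 5.3.** For $m=2$, the class $C^1$ cannot be replaced by $C^2$ in Theorem 5.2. In that case, by Sard's theorem, almost every $w$ is a regular value of both $\nabla f_1$ and $\nabla f_2$. A KKT point that is not an SKKT point satisfies $\nabla f_i(x)=w$ for some $i$. The implicit function argument of [8] then gives SKKT points converging to it.

We finish by showing that a Kakeya bound is necessary for Theorem 4.6.

**Theorem 5.4.** *Let $\ell\ge m+1$ and $d=\ell-m+3$. Suppose that every unconstrained $C^1$ problem with $m$ objectives on $\mathbb R^\ell$ satisfies $\mathrm{ASKKT}(V)=\operatorname{cl}\mathrm{SKKT}(V)$ for almost every $V$. Then $\kappa(d)\ge d-1$.*

**Proof.** Put $q=d-1$, so that $\mathbb R^\ell=\mathbb R^q\times\mathbb R^{m-2}$. Suppose $\kappa(d)<q$, and let $F\subset\mathbb R^{q+1}$ be the set in Proposition 2.3(2). The closed set
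$$\{(a,b)\in\mathbb R^q\times\mathbb R^q:(b+\tau a,\tau)\in F\text{ for all }\tau\in\mathbb R\}$$
projects onto $\mathbb R^q$. Hence it has a compact subset $G$ with $|PG|>0$.

Let $z_1,\dots,z_{m-1}$ be the vertices of a simplex in $\mathbb R^{m-2}$ with $0$ in its interior. For $m=2$ these coordinates are absent. Let $\Gamma$ consist of the matrices with columns
$$(a,z_1),\ \dots,\ (a,z_{m-1}),\ (a+b,0),\qquad\text{where }(a,b)\in G.$$

We first show that $\Gamma+N_{++}$ is null. For $\Xi\in\Gamma$, $\lambda\in\Delta_{++}$ and $\tau=1/\lambda_m$,
$$\Xi\lambda=\Big(\frac{b+\tau a}{\tau},\ \sum_{i<m}\lambda_iz_i\Big).$$
Use $\lambda_1,\dots,\lambda_{m-2}$ as further parameters. Then $Z=\{(\Xi\lambda,\lambda):\Xi\in\Gamma,\lambda\in\Delta_{++}\}$ lies in a locally Lipschitz image of $(F\cap\{\tau>1\})\times\mathbb R^{m-2}$. Therefore
$$\dim_HZ\le\kappa(d)+m-2<\ell.$$
For each $V$, the set $\{w:V+[w]\in\Gamma+N_{++}\}$ is the image of $Z$ under $(y,\lambda)\mapsto y-V\lambda$, so it is null. Fubini's theorem gives $|\Gamma+N_{++}|=0$.

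Next, $|\Gamma+N|>0$. Split $V$ into its first $q$ rows $V'$ and its remaining rows $V''$. For every sufficiently small $V''$ there is $\lambda\in\Delta$ with $\lambda_m=0$ and $\sum_{i<m}\lambda_i(z_i-v_i'')=0$. Then $V\in\Gamma+N$ whenever $V'\lambda\in PG$. This holds for a set of $V'$ of positive measure, so Fubini's theorem applies again.

Take $f$ and $C$ from Lemma 5.1. For almost every $V\in\Gamma+N$, the set $C$ contains a KKT point and has a neighbourhood without SKKT points. By the hypothesis, $\mathrm{AKKT}(V)\ne\mathrm{ASKKT}(V)$ on a measurable set of positive measure. By Fubini's theorem, there is $V_0$ such that this set contains $V_0+[w]$ for a set of $w$ of positive measure. This contradicts Theorem 3.4. □

**Corollary 5.5.** *If the hypothesis of Theorem 5.4 holds for $m=2$ and all $\ell\ge3$, then every Kakeya set, in every dimension, has full Minkowski dimension.*

**Proof.** We use the product argument of [14]. If $F\subset\mathbb R^j$ is a Kakeya set, so is $F^k\subset\mathbb R^{kj}$. Let $\gamma$ be the lower Minkowski dimension of $F$. For large $k$, Theorem 5.4 gives
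$$kj-1\le\dim_HF^k\le k\gamma.$$
Divide by $k$ and let $k\to\infty$. □

**Remark 5.6.** For $\ell\ge m+1$, the generic equality $\mathrm{ASKKT}=\operatorname{cl}\mathrm{SKKT}$ holds for all unconstrained Lipschitz problems if $\kappa(d)>d-1$, and it fails for some $C^1$ problem if $\kappa(d)<d-1$. Our arguments do not decide the case $\kappa(d)=d-1$. Granting the result presented in [22], only the first case occurs, and Theorem 4.6 and Corollary 4.8 hold for all $\ell$ and $m$.
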